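# On finding the nucleolus in the prekernel of a cooperative game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class of cooperative games in which the minimum excess of any given allocation can be computed in polynomial time. Faigle, Kern and Kuipers showed that a point in the intersection of the least core and the prekernel can then be found in polynomial time. This yields the prenucleolus when the intersection is a single point. We ask whether the prenucleolus can be picked out when there are several points. We give a polynomial algorithm that returns either the prenucleolus or two distinct points of its connected component in the intersection. Hence the prenucleolus can be computed whenever it is an isolated point, and in particular whenever the intersection is finite. The proof rests on a contractible subset of the intersection that contains the prenucleolus. The intersection itself can have the homotopy type of any non-empty finite simplicial complex. For suitable classes with polynomially computable minimum excess, it is coNP-hard to decide whether the intersection is a single point, PSPACE-hard to decide whether a given point lies in the component of the prenucleolus, and NP-hard to compute the prenucleolus when the intersection is a line segment.

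*Key words and phrases.* Nucleolus, prekernel, least core, minimum excess, computational complexity, universality.

## 1. Introduction

Two general routes lead to polynomial algorithms for the nucleolus. The first follows the sequence of linear programs of Kopelowitz [1967] and Maschler *et al.* [1979]. From the second program onwards, it needs a coalition of minimum excess *outside a given linear subspace*. Much recent work solves this problem for special classes of games (see, *e.g.*, Könemann and Toth [2020], Ebert and Ellerbrock [2026], Lu *et al.* [2026]).

The second route is due to Faigle, Kern and Kuipers [2001] and needs only the unrestricted minimum excess. It produces a point of the set

$$\mathscr{L}(c):=\text{leastcore}(c)\cap\mathscr{K}^*(c),$$

where $\mathscr{K}^*(c)$ is the prekernel. The prenucleolus lies in $\mathscr{L}(c)$, so it is found whenever $\mathscr{L}(c)$ is a single point, as it is for convex games. Faigle *et al.* [2006] later computed a point in a smaller set, the lexicographic kernel studied by Yarom [1981]. To our knowledge, this route has given the nucleolus only under a uniqueness hypothesis.

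Kernels, however, can be disconnected (Kopelowitz [1967], Stearns [1968]), and the algorithm of Faigle *et al.* [2001] can stop at any point of $\mathscr{L}(c)$, because it may start there. Suppose that $\mathscr{L}(c)$ has two points, or finitely many. Can one tell which of them is the prenucleolus, and can one find it?

We show that one can. If minimum excesses are computable in polynomial time, then so is a point of the connected component of $\mathscr{L}(c)$ that contains the prenucleolus. Our algorithm needs no promise about the game: it either certifies that its output is the prenucleolus or exhibits two points of that component. Like the algorithm of Faigle *et al.* [2006], it solves a sequence of linear programs in the surpluses. The new ingredient is topological. The possible end points of our sequences form a set that contains the prenucleolus and is a retract of the space of all allocations.

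The whole set $\mathscr{L}(c)$ behaves very differently. We prove that it can consist of the nucleolus together with an arbitrary finite simplicial complex, and that it can have the homotopy type of any non-empty such complex. This is a universality theorem in the spirit of Datta [2003] for Nash equilibria. It implies that the uniqueness hypothesis is coNP-hard to check, and that membership in the component our algorithm reaches is PSPACE-hard to decide. Unlike the hardness results of Greco *et al.* [2011], these hold for games in which membership in the core and the prekernel is easy to test. Finally, the positive result does not extend from dimension zero to dimension one, unless P = NP.

Sections 2 and 3 fix the notation and the computational model. The retraction is constructed in Section 4, and the algorithm follows in Section 5. Section 6 treats the shape of $\mathscr{L}(c)$, and Section 7 the case of a segment.

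## 2. Basic definitions

We work with cost games $(N,c)$, where $|N|=n\ge2$ and $c:2^N\to\mathbb{R}$ has $c(\emptyset)=0$. A coalition $S$ is *non-trivial* if $\emptyset\ne S\ne N$, and $\chi_S$ denotes its incidence vector. An *allocation* is a vector $x\in\mathbb{R}^N$ with $x(N)=c(N)$, where $x(S)=\sum_{i\in S}x_i$. The *excesses*, the *minimum excess* and the *surpluses* of $x$ are

$$e(S,x)=c(S)-x(S),\qquad e_{min}(x)=\min_{\emptyset\ne S\ne N}e(S,x),\qquad s_{ij}(x)=\min_{i\in S,\ j\notin S}e(S,x).$$

The *core* consists of the allocations with $e_{min}(x)\ge0$, and the *least core* of those that maximize $e_{min}$. The *prekernel* $\mathscr{K}^*(c)$ consists of those with $s_{ij}(x)=s_{ji}(x)$ for all $i\neq j$. If the core is non-empty, then $\mathscr{L}(c)\subseteq\text{core}(c)\cap\mathscr{K}^*(c)$.

The *prenucleolus* $\eta=\eta(c)$ is the unique allocation whose non-decreasingly sorted vector of non-trivial excesses is lexicographically maximal (*cf.* Schmeidler [1969]). It equals the *nucleolus* when the core is non-empty.

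We will use the following immediate consequence of the definition. Let $\mathscr{R}$ be a non-empty family of non-trivial coalitions, and let $y$ be an allocation with $e(S,y)=e(S,\eta)$ for all $S\notin\mathscr{R}$. Then

$$\min_{S\in\mathscr{R}}e(S,y)\le\min_{S\in\mathscr{R}}e(S,\eta).\tag{2.1}$$

## 3. Computational assumptions

We adopt the model of Faigle *et al.* [2001]. A game in a class $\mathscr{C}$ has rational costs. It is presented by $N$, an oracle for $c$, and a bound $\langle c\rangle$ on the encoding length of each cost. An algorithm is *polynomial* if its running time is polynomial in $n$, $\langle c\rangle$ and the size of any further input.

**Assumption (CCM):** *Some polynomial algorithm computes $e_{min}(x)$ for every game in $\mathscr{C}$ and every rational allocation $x$.*

We need two known facts.

**(F1)** Under (CCM), each $s_{ij}(x)$, together with a coalition attaining it, can be computed in polynomial time (Faigle *et al.* [2001], Section 3).

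**(F2)** Let a rational polyhedron be given by a polynomial separation algorithm and a bound on the encoding length of each defining inequality. Then any linear function can be optimized over it in polynomial time. If the polyhedron is a non-empty polytope, an optimal vertex can be found (Grötschel *et al.* [1993], Chapter 6).

The games in our hardness results are built from Boolean formulas. Their costs and minimum excesses are computable in polynomial time from the formula.

## 4. Improving partitions

A partition $\Pi$ of $N$ is *discrete* if all its blocks are singletons, and *proper* otherwise. A coalition *splits* $\Pi$ if it is not a union of blocks of $\Pi$. Note that if $\Sigma$ refines $\Pi$, then every coalition that splits $\Sigma$ also splits $\Pi$. We write $\Pi|S$ for the partition into the non-empty sets $B\cap S$ and $B\setminus S$, $B\in\Pi$.

For a proper partition $\Pi$ and an allocation $x$, set

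$$m_\Pi(x):=\min\{e(S,x)\mid S\text{ splits }\Pi\}=\min\{s_{ij}(x)\mid i\ne j\text{ lie in one block of }\Pi\},$$

$$F_\Pi(x):=\{y\in\mathbb{R}^N\mid y(B)=x(B)\text{ for all }B\in\Pi\}.$$

Coalitions that do not split $\Pi$ have constant excess on $F_\Pi(x)$.

Let $O_\Pi(x)$ be the set of maximizers of $m_\Pi$ on $F_\Pi(x)$. It is a least core relative to the coalition structure $\Pi$ (*cf.* Aumann and Drèze [1974]). It is a non-empty polytope, because the block totals are fixed and $m_\Pi(y)\ge t$ implies $y_i\le c(\{i\})-t$ in every block with at least two players.

We call the proper partition $\Pi$ *improving at* $x$ if $x\notin O_\Pi(x)$. The *hereditary least core* $\mathscr{H}(c)$ is the set of allocations at which no partition is improving.

**Lemma 4.1.** $\eta(c)\in\mathscr{H}(c)\subseteq\mathscr{L}(c)$.

*Proof:* The first claim is (2.1), applied to the coalitions that split $\Pi$.

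The partition $\{N\}$ is improving exactly outside the least core. If $\{i,j\}$ is the only non-singleton block of $\Pi$, then $m_\Pi=\min\{s_{ij},s_{ji}\}$. Moving an amount $\alpha$ from $i$ to $j$ changes these two surpluses by $\alpha$ and $-\alpha$. So $\Pi$ is improving exactly when they differ. ◇

Let $t$ be the value of $m_\Pi$ on $O_\Pi(x)$. A coalition $S$ is *tight for* $O_\Pi(x)$ if it splits $\Pi$ and has excess $t$ throughout $O_\Pi(x)$. Any coalition attaining $m_\Pi$ at a relative interior point of $O_\Pi(x)$ is tight, since its excess is an affine function that is at least $t$ on $O_\Pi(x)$. In particular, tight coalitions exist.

**Lemma 4.2.** *Let $S$ be tight for $O=O_\Pi(x)$, and let $y\in O$.*

(i) *If $\Pi|S$ is proper, then $O_{\Pi|S}(y)\subseteq O$.*

(ii) *If $\Sigma$ refines $\Pi$ and is improving at $y$, then $\Sigma$ refines $\Pi|S$.*

*Proof:* Let $\Sigma$ be any proper refinement of $\Pi$, and let $y'\in O_\Sigma(y)$. Then $y'\in F_\Pi(x)$. Consider a coalition $T$ that splits $\Pi$. If $T$ splits $\Sigma$, then

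$$e(T,y')\ge m_\Sigma(y')\ge m_\Sigma(y)\ge m_\Pi(y)=t.\tag{4.1}$$

Otherwise $e(T,y')=e(T,y)\ge t$. Hence $y'\in O$, which proves (i).

If $\Sigma$ is improving at $y$, the second inequality in (4.1) is strict. Since $e(S,y')=t$, the coalition $S$ does not split $\Sigma$. This proves (ii). ◇

A *descent* is a sequence $(x_0,\Pi_0),\dots,(x_q,\Pi_q)$ in which $x_0$ is an allocation, $\Pi_0=\{N\}$, the partition $\Pi_q$ is discrete, and for $r<q$

$$x_{r+1}\in O_r:=O_{\Pi_r}(x_r),\qquad\Pi_{r+1}=\Pi_r|S_r\quad\text{with }S_r\text{ tight for }O_r.$$

Each step increases the number of blocks. So $q\le n-1$, and every initial part of a descent can be completed.

**Proposition 4.1.** *In a descent, every partition that is improving at $x_r$ refines $\Pi_r$. The end point $x_q$ lies in $\mathscr{H}(c)$ and satisfies $x_q(B)=x_r(B)$ for all $r$ and all $B\in\Pi_r$.*

*Proof:* By Lemma 4.2(i), $O_0\supseteq O_1\supseteq\cdots$, so $x_r$ lies in each of $O_0,\dots,O_{r-1}$. Let $\Sigma$ be improving at $x_r$. It refines $\Pi_0$, and Lemma 4.2(ii) shows successively that it refines $\Pi_1,\dots,\Pi_r$. No proper partition refines $\Pi_q$, so $x_q\in\mathscr{H}(c)$. All steps from $x_r$ onwards preserve the block totals of a refinement of $\Pi_r$, which gives the last claim. ◇

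The partitions in a descent can jump when $x_0$ or $c$ varies. We can nevertheless make the end point vary continuously, by giving a formula for it in which all partitions appear.

**Theorem 4.1.** *For fixed $N$ there is a map $\rho$, continuous jointly in the game $c$ and the allocation $x$, such that $\rho(c,x)\in\mathscr{H}(c)$ always, and $\rho(c,x)=x$ for $x\in\mathscr{H}(c)$. In particular, $\mathscr{H}(c)$ is contractible and lies in the connected component of $\eta(c)$ in $\mathscr{L}(c)$.*

*Proof:* For a proper partition $\Pi$, let $p_\Pi(x)$ be the point of $O_\Pi(x)$ nearest to $x$ in the Euclidean norm. We first check that $p_\Pi$ is continuous in $(c,x)$. The optimal value

$$t=\max_{d:\ d(B)=0\ \forall B\in\Pi}\ \ \min_{S\text{ splits }\Pi}\ \big(e(S,x)-d(S)\big)$$

changes by at most $\delta$ when each excess changes by at most $\delta$. So $O_\Pi(x)$ is a non-empty polytope with a fixed constraint matrix and a right-hand side that is continuous in $(c,x)$. By the error bound of Hoffman [1952], it varies continuously in the Hausdorff metric. Its unique point nearest to $x$ therefore varies continuously as well.

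For $k=1,\dots,n-1$, define

$$T_k(x):=x+\sum_{\Pi:\ |\Pi|=k}\big(p_\Pi(x)-x\big),\qquad\rho(c,\cdot):=T_{n-1}\circ\cdots\circ T_1 .$$

These maps take allocations to allocations and are continuous in $(c,x)$. Only improving partitions contribute to the sum, so $\rho$ fixes $\mathscr{H}(c)$ pointwise.

Now take a descent with $x_0=x$ and $x_{r+1}=p_{\Pi_r}(x_r)$. By Proposition 4.1, a partition that is improving at $x_r$ either equals $\Pi_r$ or has more blocks than $\Pi_r$. Hence

$$T_k(x_r)=x_r\quad\text{for }k<|\Pi_r|,\qquad T_{|\Pi_r|}(x_r)=x_{r+1}\quad\text{for }r<q.$$

Since $1=|\Pi_0|<\dots<|\Pi_q|=n$, applying $T_1,\dots,T_{n-1}$ in turn carries $x_0$ through $x_1,x_2,\dots$ to $x_q$. Thus $\rho(c,x)=x_q\in\mathscr{H}(c)$.

So $\mathscr{H}(c)$ is a retract of an affine space and therefore contractible. The last claim follows from Lemma 4.1. ◇

The set $\mathscr{H}(c)$ also has a description without partitions, which will not be needed later. A *solution* $\sigma$ assigns a set of allocations to every game on $N$. Call it *closed* if its graph is closed. Call it *local* if membership of $x$ in $\sigma(c)$ depends only on the functions $s_{ij}$ in an arbitrarily small neighbourhood of $x$. The least core and the prekernel have both properties.

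**Theorem 4.2.** *$\mathscr{H}$ is the smallest closed and local solution that contains the prenucleolus.*

*Proof:* $\mathscr{H}$ is closed because it is the fixed point set of $\rho$. It is local because each $m_\Pi$ is concave and is a minimum of surpluses. Let $\sigma$ be a closed and local solution containing the prenucleolus, and let $x\in\mathscr{H}(c)$.

Put $\Pi_0=\{N\}$. As long as $\Pi_{r-1}$ is proper, let $t_r=m_{\Pi_{r-1}}(x)$. Since $x\in O_{\Pi_{r-1}}(x)$, linear programming duality yields a non-empty family $\mathscr{B}_r$ of coalitions that split $\Pi_{r-1}$ and have excess $t_r$ at $x$, and weights $\mu_S>0$, such that

$$\sum_{S\in\mathscr{B}_r}\mu_S\chi_S\ \text{ is constant on each block of }\Pi_{r-1}.\tag{4.2}$$

Obtain $\Pi_r$ by cutting $\Pi_{r-1}$ along all members of $\mathscr{B}_r$. Then $t_1\le t_2\le\cdots$.

The *rank* of a non-trivial $S$ is the least $r$ for which $S$ is a union of blocks of $\Pi_r$. If $S$ has rank $r$, then $e(S,x)\ge t_r$. In that case let $k(S)=2r$ if $S\in\mathscr{B}_r$, and $k(S)=2r+1$ otherwise. For $\delta>0$, define two games with grand coalition cost $c(N)$ by

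$$c_\delta(S)=c(S)+k(S)\delta,\qquad c'_\delta(S)=x(S)+t_r+k(S)\delta .$$

Let $i$ and $j$ first fall into different blocks in $\Pi_r$. Every coalition containing $i$ but not $j$ has rank at least $r$, and by (4.2) some member of $\mathscr{B}_r$ is such a coalition. In both games, exactly these members of $\mathscr{B}_r$ attain $s_{ij}(x)$, and they have the same costs in both. So the surplus functions of the two games agree near $x$.

We claim that $\eta':=\eta(c'_\delta)$ equals $x$. Suppose that $\eta'$ and $x$ have the same totals on the blocks of $\Pi_{r-1}$, and take excesses in $c'_\delta$. By (2.1), all coalitions of rank at least $r$ have excess at least $t_r+2r\delta$ at $\eta'$. By (4.2), equality holds on $\mathscr{B}_r$. By (2.1) again, the remaining ones have excess at least $t_r+(2r+1)\delta$. Thus $\eta'(S)\le x(S)$ for all $S$ of rank $r$. These coalitions are closed under complementation, so equality holds, and $\eta'$ and $x$ have the same totals on the blocks of $\Pi_r$. The claim follows by induction.

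Hence $x\in\sigma(c'_\delta)$. Locality gives $x\in\sigma(c_\delta)$, and letting $\delta\to0$ gives $x\in\sigma(c)$. ◇

## 5. Computing an isolated nucleolus

Our algorithm follows a descent and checks at each step whether the new block totals are forced.

**Algorithm ISONUC:**

- (0) (Initialization): $\Pi:=\{N\}$ and $x:=(c(N)/n,\dots,c(N)/n)$;
- (1) (Iteration):
  - (1.0) IF $\Pi$ is discrete THEN output $x$ and STOP;
  - (1.1) Compute vertices $y_0,\dots,y_k$ of $O_\Pi(x)$ that span its affine hull;
  - (1.2) Compute a coalition $S$ that is tight for $O_\Pi(x)$;
  - (1.3) IF $y_a(B)\ne y_0(B)$ for some $a$ and some $B\in\Pi|S$ THEN complete the descent once from $(y_0,\Pi|S)$ and once from $(y_a,\Pi|S)$, output both end points and STOP;
  - (1.4) Set $x:=y_0$ and $\Pi:=\Pi|S$, and GOTO (1.0).

**Lemma 5.1.** *If ISONUC stops in (1.0), then $\mathscr{H}(c)=\{x\}$ and $x=\eta(c)$. If it stops in (1.3), it outputs two distinct points of $\mathscr{H}(c)$.*

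*Proof:* We show that at the start of each iteration every point of $\mathscr{H}(c)$ has the same totals as $x$ on the blocks of $\Pi$. This is true initially. If it is true for a proper $\Pi$, then $\mathscr{H}(c)\subseteq O_\Pi(x)$, because $\Pi$ is not improving at any point of $\mathscr{H}(c)$. If the algorithm reaches (1.4), the block totals of $\Pi|S$ are constant on $O_\Pi(x)$, so the property persists. For discrete $\Pi$ it gives $\mathscr{H}(c)\subseteq\{x\}$, and Lemma 4.1 applies.

In (1.3), Proposition 4.1 shows that both end points lie in $\mathscr{H}(c)$ and that their totals on $B$ are $y_0(B)$ and $y_a(B)$. ◇

**Lemma 5.2.** *Under (CCM), ISONUC can be implemented in polynomial time.*

*Proof:* The algorithm makes fewer than $2n$ descent steps. The polytope $O_\Pi(x)$ is the set of optimal $y$ in the program

$$\max\{t\mid y(B)=x(B)\ \ (B\in\Pi),\quad y(S)+t\le c(S)\ \ (S\text{ splits }\Pi)\}.\tag{5.1}$$

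By (F1), we can evaluate $m_\Pi(y)$ and find a coalition attaining it. This solves the separation problem for (5.1) and, once the optimal $t$ is known, for $O_\Pi(x)$. So (F2) applies to both.

For (1.1), start with one vertex. Maximize and minimize each vector in a basis of the normal space of the affine hull of the vertices found so far. This either gives a vertex outside that hull or shows that there is none. For (1.2), take a coalition attaining $m_\Pi$ at the barycentre of $y_0,\dots,y_k$, which is a relative interior point.

It remains to bound the sizes of the iterates, which we always choose to be vertices. A vertex $y$ of $O_\Pi(x)$, together with $t$, solves a nonsingular $0/1$ system of order $n+1$. Its right-hand sides are costs and block totals of $x$. By Cramer's rule, passing from $x$ to $y$ multiplies a common denominator by at most $(n+1)!\,2^{(n+1)\langle c\rangle}$, and

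$$\|y\|_\infty\le(n+1)!\,\max\{n\|x\|_\infty,\,2^{\langle c\rangle}\}.$$

So the encoding length grows by a polynomial amount in each step. ◇

Together with Theorem 4.1, the two lemmas give our main result.

**Theorem 5.1.** *Let the class $\mathscr{C}$ satisfy (CCM). There is a polynomial algorithm that, for every game in $\mathscr{C}$, outputs either the prenucleolus $\eta(c)$ or two distinct points of the connected component of $\eta(c)$ in $\mathscr{L}(c)$. The first case occurs exactly when $\mathscr{H}(c)$ is a single point.* ◇

**Corollary 5.1.** *Under (CCM), the prenucleolus can be computed in polynomial time whenever it is an isolated point of $\mathscr{L}(c)$. In particular, the nucleolus can be computed in polynomial time whenever $\mathrm{core}(c)\cap\mathscr{K}^*(c)$ is non-empty and finite.* ◇

The same argument applies to individual players. If the payment of player $i$ takes only finitely many values on $\mathscr{L}(c)$, it is constant on components, so every output of ISONUC assigns $\eta_i(c)$ to $i$.

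## 6. The shape of $\mathscr{L}(c)$

We first translate systems of affine forms into games. Let $U$ be a set of at least two variables. Let $\mathscr{F}$ be a finite set of forms $f(y)=b_f-\sum_{u\in U}a_{fu}y_u$, with integers $b_f$ and distinct non-zero vectors $a_f\in\{0,\pm1\}^U$. Assume that

$$G:=\{y\mid f(y)\ge0\text{ for all }f\in\mathscr{F}\}$$

is non-empty and contained in $[0,1]^U$. Every variable then occurs with both signs. We call $y\in G$ *balanced in* $u$ if the least value at $y$ of a form increasing in $u$ equals the least value of a form decreasing in $u$. We call $y$ *balanced* if this holds for all $u$.

The associated game has two players $u^+,u^-$ for each variable. The grand coalition and the pairs $\{u^+,u^-\}$ cost $0$. For $f\in\mathscr{F}$, the coalition

$$S_f=\{u^+\mid a_{fu}=1\}\cup\{u^-\mid a_{fu}=-1\}$$

costs $b_f$. We call the pairs and the $S_f$ *listed*. All other non-trivial coalitions cost $\Omega:=3|U|+\max_f|b_f|$. We identify $y$ with the allocation that assigns $y_u$ to $u^+$ and $-y_u$ to $u^-$, so that $e(S_f,y)=f(y)$.

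**Lemma 6.1.** *In this game, $\mathrm{core}(c)=\mathrm{leastcore}(c)=G$, and $\mathscr{L}(c)$ is the set of balanced points of $G$. The minimum excess of any allocation is computable in polynomial time from $\mathscr{F}$.*

*Proof:* The pairs partition $N$ and cost $0$. So $e_{min}\le0$ for every allocation, and core allocations assign $0$ to each pair. On $[0,1]^U$, unlisted coalitions have excess at least $\Omega-|U|$, which is positive and larger than the value of every form. Hence the core and the least core both equal $G$.

On $G$ we have $s_{ij}=0$ whenever $i$ and $j$ belong to different pairs. The two surpluses within a pair are the two minima in the definition of balance.

Finally, no listed cost exceeds $\Omega$. So $e_{min}(x)$ is the smaller of the least listed excess and $\Omega-\max_{\emptyset\ne S\ne N}x(S)$, and the latter is found by sorting. ◇

Now let $J$ be a non-empty finite set. Let $\mathscr{E}$ and $\mathscr{D}$ be non-empty families of non-empty subsets of $J$, where $\mathscr{E}$ covers $J$. We want to realize the set $P$ given by

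$$Q=\{z\in\mathbb{R}^J_+\mid z(E)=1\ \ \forall E\in\mathscr{E}\},\qquad P=\{z\in Q\mid\min_{j\in D}z_j=0\ \ \forall D\in\mathscr{D}\}.$$

We use variables $\lambda,\lambda'$, $z_j$ $(j\in J)$ and $v_1,\dots,v_L$, where $L\ge2|J|+4$, and we abbreviate $W=v_1+\dots+v_L$. The $v_l$ will act together as a switch that turns the constraints of $P$ on or off. Fix $\lambda_0\in\{0,1\}$ and non-empty sets of forms $C_1,\dots,C_L\subseteq\{z_j\mid j\in J\}\cup\{1-\lambda\}$. Let $\mathscr{F}$ consist of

$$\lambda-\lambda',\quad\lambda'-\lambda,\quad\lambda-\lambda_0,\quad1-\lambda,\tag{6.1}$$

$$u,\quad\lambda-u\qquad(u\text{ any of the variables }v_l,\ z_j),\tag{6.2}$$

$$W+z(E)-\lambda,\quad W-z(E)+\lambda\qquad(E\in\mathscr{E}),\tag{6.3}$$

$$W-2v_l+\zeta\qquad(l=1,\dots,L,\ \zeta\in C_l).\tag{6.4}$$

All coefficients of the variables lie in $\{0,\pm1\}$, and (6.1) and (6.2) force $G\subseteq[0,1]^U$. Let $o(\lambda)$ be the point with $\lambda'=\lambda$ and all $v_l$ and $z_j$ equal to $\lambda/2$.

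**Lemma 6.2.** *The balanced points of $G$ are*

(i) *the points $o(\lambda)$ with $\lambda_0\le\lambda\le1$, and*

(ii) *the points with $v=0$, $\lambda'=\lambda\in[\lambda_0,1]$, $\lambda>0$ and $z\in\lambda Q$ at which each $C_l$ has a vanishing member.*

*Proof:* The first two forms in (6.1) vanish on $G$, so every point of $G$ is balanced in $\lambda$ and $\lambda'$. A point of $G$ with $\lambda=0$ must be $o(0)$. This point lies in $G$ if $\lambda_0=0$, and it is balanced because all forms (6.2) vanish there. So let $\lambda>0$.

Suppose first that the point is balanced and $W>0$. The form $v_l$ is increasing in $v_l$, so some form decreasing in $v_l$ has value at most $v_l$. That form is $\lambda-v_l$, or $W-2v_l+\zeta$ with $\zeta\ge0$. Hence for every $l$,

$$v_l\ge\lambda/2\quad\text{or}\quad v_l\ge W/3 .$$

The second alternative holds for at most three indices, so $W\ge(L-3)\lambda/2\ge3\lambda/2$. Either alternative therefore gives $v_l\ge\lambda/2$, and $W\ge(|J|+2)\lambda$.

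It follows that all forms (6.3) and (6.4) are at least $\lambda$, whereas the forms (6.2) are at most $\lambda$. Balance in a variable $u$ of (6.2) thus means $u=\lambda-u$, and the point is $o(\lambda)$. Conversely, the same estimates show that $o(\lambda)$ lies in $G$ and is balanced.

Suppose now that $W=0$, so that $v=0$. Given (6.1), membership in $G$ is equivalent to $z\in\lambda Q$. The forms (6.3) then vanish and contain each $z_j$ with both signs, so the point is balanced in each $z_j$. For $v_l$, the two minima are $0$ and $\min(\{\lambda\}\cup C_l)$. They agree exactly when a member of $C_l$ vanishes. ◇

**Theorem 6.1.** *From $(J,\mathscr{E},\mathscr{D})$ one can construct in polynomial time games as in Lemma 6.1 with the following properties.*

(a) *$\mathscr{L}(c)$ consists of an affine copy of $P$ and one isolated point, which is the nucleolus.*

(b) *Given also a vertex $z^0$ of $Q$ that lies in $P$, the set $\mathscr{L}(c)$ consists of an affine copy of $P$ and an arc that meets it only in the end point $z^0$. The nucleolus lies on the arc.*

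*Proof:* For (a), take $\lambda_0=1$. Let the $C_l$ run through the sets $\{z_j\mid j\in D\}$, $D\in\mathscr{D}$, with enough repetitions to make $L\ge2|J|+4$. By Lemma 6.2, the balanced points are $o(1)$ and a copy of $P$.

For (b), take $\lambda_0=0$, and add the set $\{z_j,1-\lambda\}$ for each $j$ with $z^0_j=0$. The points of type (ii) with $\lambda=1$ again form a copy of $P$. For $0<\lambda<1$, the vector $z/\lambda\in Q$ must vanish wherever $z^0$ does. As $z^0$ is a vertex, this means $z=\lambda z^0$, and that point satisfies all conditions. So the arc consists of the segment from $z^0$ to $o(0)$ and the segment from $o(0)$ to $o(1)$.

To locate the nucleolus, let $\mathscr{R}$ be the family of coalitions whose excess does not vanish identically on the core. They all have positive excess at $o(1)$ in case (a), and at $o(1/2)$ in case (b). By (2.1), they have positive excess at $\eta$. Hence $v\ne0$ at $\eta$, and $\eta$ is of type (i). ◇

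**Corollary 6.1.** *For every non-empty finite simplicial complex $\Delta$, there is a game in which $\mathscr{L}(c)=\mathrm{core}(c)\cap\mathscr{K}^*(c)$ is the disjoint union of the nucleolus and a geometric realization of $\Delta$. There is another in which this set is homotopy equivalent to $\Delta$.*

*Proof:* Let $J$ consist of the vertices of $\Delta$ and one further element. Take $\mathscr{E}=\{J\}$, and let $\mathscr{D}$ consist of the non-empty subsets of $J$ that are not faces of $\Delta$. Then $P$ is the standard realization of $\Delta$, and Theorem 6.1 applies. ◇

**Corollary 6.2.** *There is a class of games with non-empty cores that satisfies (CCM), and in which*

(i) *deciding whether $\mathrm{core}(c)\cap\mathscr{K}^*(c)$ is a single point is coNP-hard, and counting its points is #P-hard, even when it is known to be finite;*

(ii) *deciding whether a given point of $\mathscr{L}(c)$ lies in the component of the nucleolus is PSPACE-hard.*

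*Proof:* Let $\Phi$ be a 3-CNF formula in which no clause contains complementary literals. Let $J$ be the set of literals and $\mathscr{E}$ the family of complementary pairs. Then $Q$ is a cube. Its vertices are the truth assignments, where $z_j=0$ means that $j$ is true.

If $\mathscr{D}$ consists of the clauses and the complementary pairs, then $P$ is the set of satisfying assignments. In Theorem 6.1(a) we have $|\mathscr{L}(c)|=|P|+1$, which proves (i).

If $\mathscr{D}$ consists of the clauses alone, then $P$ is a union of faces of the cube. Its vertices are the satisfying assignments, and it contains an edge exactly when it contains both ends. So two vertices lie in one component of $P$ exactly when they are joined by single-variable flips through satisfying assignments. Deciding this is PSPACE-complete (Gopalan *et al.* [2009]). Taking one of the two vertices as $z^0$ in Theorem 6.1(b) proves (ii). ◇

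## 7. Games in which $\mathscr{L}(c)$ is a segment

Theorem 5.1 locates the prenucleolus up to the diameter of its component. We now show that this cannot be improved by more than a constant factor, even for a segment. The construction hides coalitions just outside a hyperplane. It is related to the result of Ebert and Ellerbrock [2026] that avoiding a subspace can make the minimum excess problem harder.

Let $\Phi$ be a 3-CNF formula in $k\ge2$ variables. Let $N=A\cup B$, where $A$ is the set of the $2k$ literals and $B$ is a set of $2k$ further players. Put $h(S)=|S\cap A|-|S\cap B|$. Call $S$ *special* if $h(S)=1$ and $S\cap A$ is the set of true literals of a satisfying assignment. Define

$$c(S)=\begin{cases}0&\text{if }h(S)=0\\2&\text{if }S\text{ is special}\\3&\text{otherwise.}\end{cases}$$

**Lemma 7.1.** *These games satisfy (CCM).*

*Proof:* Given $x$, let $T_{pq}$ consist of $p$ players of $A$ and $q$ players of $B$ with the largest values $x_i$, ties being broken arbitrarily. We claim that some non-trivial $T_{pq}$ attains $e_{min}(x)$.

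A non-special coalition has excess at least that of the $T_{pq}$ with the same cardinalities. So if the claim fails, some special $S$ has smaller excess than every non-trivial $T_{pq}$, and hence than every non-trivial non-special coalition. Deleting one player from $S$, or adding one, gives a coalition of the latter kind. Comparing excesses, we obtain

$$x_i>2\ \ (i\in S\cap A),\quad x_i<1\ \ (i\in A\setminus S),\quad x_i>-1\ \ (i\in S\cap B),\quad x_i<-2\ \ (i\in B\setminus S).$$

Hence $S=T_{k,k-1}$, a contradiction. ◇

**Theorem 7.1.** *There is a class of games satisfying (CCM) in which $\mathscr{L}(c)=\mathrm{core}(c)$ is an explicitly known line segment, and in which it is NP-hard to approximate the nucleolus to within $1/16$ of the length of that segment.*

*Proof:* Each pair $\{a,b\}$ with $a\in A$, $b\in B$ costs $0$ and belongs to a partition of $N$ into such pairs. So $e_{min}\le0$ for every allocation, and every core allocation has the form $\lambda(\chi_A-\chi_B)$, with excesses $c(S)-\lambda h(S)$. The core and the least core are therefore both the segment $|\lambda|\le3/(2k)$.

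For any $i\neq j$, one of these pairs contains $i$ but not $j$. So all surpluses vanish on the segment, which thus equals $\mathscr{L}(c)$.

By (2.1), the nucleolus maximizes along the segment the least excess of a coalition with $h(S)\ne0$. If $\Phi$ is unsatisfiable, this excess is $3-2k|\lambda|$, and the nucleolus has $\lambda=0$. Otherwise it is $\min\{3-2k|\lambda|,\,2-\lambda\}$, and the nucleolus has $\lambda=-1/(2k+1)$. The distance between these two points is a fraction $k/(6k+3)>1/8$ of the length of the segment. ◇

## 8. Open problems and remarks

The lexicographic kernel, which lexicographically maximizes the sorted vector of surpluses, is contained in $\mathscr{H}(c)$. Indeed, let $\Pi$ be improving at $x$, put $t=m_\Pi(x)$, and pass to a point of $O_\Pi(x)$. Surpluses below $t$ are unchanged, and those above $t$ stay above $t$. Of those equal to $t$, none decreases and at least one increases. Theorem 4.1 therefore shows that the algorithm of Faigle *et al.* [2006] also ends in the component of the prenucleolus.

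The transfers of Maschler's scheme are the maps $p_\Pi$ for the finest proper partitions, whereas a descent begins with the coarsest. Faigle *et al.* [2001, Section 4] suspected that *canonical* transfers, which always treat an unbalanced pair of least surplus, need not converge to the prekernel. A small example confirms this. Let $N=\{1,2,3,4\}$. Let $\{1\}$, $\{2\}$, $\{3,4\}$ and $N$ cost $0$, let $\{3\}$ cost $50$, and let all other non-empty coalitions cost $100$. Start at $(2,-1,-1,0)$. The totals of $\{1\},\{2\},\{3,4\}$ always form a permutation of $(2u,-u,-u)$, and each canonical transfer averages two unequal totals, replacing $u$ by $-u/2$. The transfers add up to $3$, so $|x(S)|\le5$ throughout. The pair $\{3,4\}$ is never treated, and $s_{34}\le55<95\le s_{43}$ holds in the limit.

Two questions remain. First, is every non-empty finite simplicial complex *homeomorphic* to some $\mathscr{L}(c)$, without the extra point or arc, or even to an entire prekernel? Our games are also not subadditive in general, and we do not know how much that restriction would change.

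Second, Theorem 5.1 reduces the search for classes with a computable nucleolus to verifying (CCM) and $|\mathscr{H}(c)|=1$. The latter condition is strictly weaker than $|\mathscr{L}(c)|=1$ by Theorem 6.1(a), and it can be tested on any given instance. It would be interesting to find a natural class of combinatorial games that satisfies the weaker condition but not the stronger one.
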